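# A short proof of the greedy sensor selection guarantees for nonlinear models

Claude

*Autonomous unpublished manuscript*

**Keywords:** Greedy sensor selection; Fisher information matrix; Submodular set covering; Optimality guarantee

**Abstract.** Cui, Liu, Leus and Wang gave three bounds on the number $K$ of sensors that a greedy algorithm selects to meet a feasible system of log-determinant constraints. Each has the form $K\le N^*+(1+\ln\rho)K_{\rm opt}$, where $K_{\rm opt}$ is the optimum, $N^*<K$ is the first step at which all Fisher information matrices are nonsingular, and $\rho$ is a ratio of later gains. Their proof invokes Wolsey's theorem on submodular set covering. This paper proves all three bounds directly, by integrating one inequality over a threshold on the gain. The argument adapts a counting idea of Lovász and needs no linear program, charging scheme or estimate of harmonic sums. It also shows that the three ratios can be replaced by one that is never larger than any of them.

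## 1. Introduction

Sensor selection asks for a small set of sensors that estimates a parameter to a prescribed accuracy. With nonlinear measurements, the Fisher information matrix (FIM) depends on the parameter, so the accuracy is imposed at every point of a grid. Cui et al. [1] merge these constraints into one submodular constraint and select sensors greedily. Their main result [1, Theorem 2] bounds the size of the selection through the gains observed after all FIMs have become nonsingular. We give a short, self-contained proof of it.

### 1.1. Related prior works

The proof in [1] fixes the first $N^*$ sensors, forms a residual problem and applies Wolsey's theorem [2] to it. The logarithmic factor comes entirely from that theorem. Wolsey proves it by formulating an integer program, constructing dual solutions of its relaxation, and estimating them with a lemma on pairs of monotone sequences.

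The usual elementary alternative is the charging method, which originates in the set covering analyses of Johnson [3] and Chvátal [4]. Versions for submodular functions appear in [5,6], and recent short versions for graph domination appear in [7]. Such a proof assigns charges to the members of an optimal solution, shows that the charges pay for the greedy solution, and bounds each total charge by a sum of harmonic type.

Two of the three bounds also follow quickly from the familiar fact that each greedy step closes at least a fraction $1/K_{\rm opt}$ of the remaining gap. That argument does not track individual sensors, which the remaining bound, based on (5) below, requires.

The closest precursor of our proof is Lovász's analysis of ordinary set covering [8]. For each integer $i$, he bounds the number of elements covered by greedy steps of gain at most $i$, and he adds these inequalities with weights $1/(i(i+1))$. We borrow this idea and use its continuous counterpart, the weight $dx/x^2$. Comparisons of areas have also been used to analyze greedy min-sum set covering [9].

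### 1.2. Contributions

1. We prove [1, Theorem 2] with all three ratios, the same constants and no additional assumptions. The key step is the pointwise inequality (11), which carries Lovász's count over to real-valued submodular functions. Integrating it gives the bound.
2. We identify a single condition, (9), that all three ratios satisfy and that is all the proof needs. An example shows that the resulting guarantee can be exact when the three original guarantees are arbitrarily loose.

Sections 2 and 3 describe the problem and the algorithm. Section 4 contains the proof and the example, and Section 5 concludes. Appendix A verifies the standard properties of the performance metric.

*Notations:* Sets are calligraphic and matrices are bold. The indicator $\mathbb 1[P]$ equals $1$ if $P$ holds and $0$ otherwise.

## 2. Problem analysis and statement

### 2.1. Measurement model and performance metric

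Let $\mathcal M$ be a finite set of sensors and let $\theta_1,\dots,\theta_D\in\mathbb R^N$ be the grid points. Sensor $j$ has an $N\times N$ FIM $\mathbf F_j(\theta_d)$ at $\theta_d$, of which we use only that it is positive semidefinite. For independent measurements, a set $\mathcal S\subseteq\mathcal M$ has the FIM $\mathbf F(\mathcal S,\theta_d)=\sum_{j\in\mathcal S}\mathbf F_j(\theta_d)$.

Fix $\varepsilon>0$ and real thresholds $\gamma_1,\dots,\gamma_D$ with mean $\bar\gamma$. The metric of [1] is a truncated average of the kind used in [10]:

$$
G(\mathcal S)=\frac1D\sum_{d=1}^D\min\big(f(\mathcal S,\theta_d),\gamma_d\big),
\qquad
f(\mathcal S,\theta_d)=\ln\det\big(\mathbf F(\mathcal S,\theta_d)+\varepsilon\mathbf I\big).
$$

Thus $G(\mathcal S)\le\bar\gamma$, with equality exactly when $f(\mathcal S,\theta_d)\ge\gamma_d$ for all $d$.

### 2.2. Problem statement

The problem is

$$
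\mathbf P_1:\qquad \min_{\mathcal S\subseteq\mathcal M}|\mathcal S|\quad\text{s.t.}\quad G(\mathcal S)=\bar\gamma .
$$

Throughout, $\mathbf P_1$ is assumed feasible, $\mathcal S_{\rm opt}$ is an optimal solution, and $K_{\rm opt}=|\mathcal S_{\rm opt}|$. Define the gain of sensor $j$ and the remaining gap by

$$
\delta_j(\mathcal S)=G(\mathcal S\cup\{j\})-G(\mathcal S),
\qquad
\delta(\mathcal M,\mathcal S)=G(\mathcal M)-G(\mathcal S)=\bar\gamma-G(\mathcal S).
$$

In particular, $\delta_j(\mathcal S)=0$ for $j\in\mathcal S$. The following facts are standard [11–13].

**Proposition 1.** *For all $\mathcal S\subseteq\mathcal T\subseteq\mathcal M$,*

$$
0\le\delta_j(\mathcal T)\le\delta_j(\mathcal S)\quad\text{for every } j\in\mathcal M, \tag{1}
$$

$$
\delta(\mathcal M,\mathcal S)\le\sum_{j\in\mathcal S_{\rm opt}}\delta_j(\mathcal S). \tag{2}
$$

**Proof.** See Appendix A. □

## 3. Greedy sensor selection

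The algorithm of [1] starts from $\mathcal S^{(0)}=\emptyset$. While $G(\mathcal S^{(k-1)})<\bar\gamma$, it chooses a sensor $s_k$ of largest gain, breaking ties arbitrarily, and sets $\mathcal S^{(k)}=\mathcal S^{(k-1)}\cup\{s_k\}$. The gain of step $k$ is

$$
\beta_k=\delta_{s_k}(\mathcal S^{(k-1)})=\max_{j\in\mathcal M}\delta_j(\mathcal S^{(k-1)}). \tag{3}
$$

By (2), $\beta_k>0$. Each step therefore adds a new sensor, and the algorithm stops after $K\le|\mathcal M|$ steps. Since the final gap is zero,

$$
\delta(\mathcal M,\mathcal S^{(k-1)})=\beta_k+\dots+\beta_K,\qquad 1\le k\le K. \tag{4}
$$

## 4. Theoretical performance analysis

### 4.1. The optimality guarantees

**Definition 1** ([1]). $N^*$ is the least $k$ such that $\mathbf F(\mathcal S^{(k)},\theta_d)$ is nonsingular for every $d$.

As specified in [1, Remark 2], the guarantees concern runs with $N^*<K$.

**Theorem 1** ([1, Theorem 2]). *Suppose that $\mathbf P_1$ is feasible and $N^*<K$. Put $n=N^*$ and*

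$$
\rho_1=\max\left\{\frac{\delta_j(\mathcal S^{(n)})}{\delta_j(\mathcal S^{(p)})}\ :\ j\in\mathcal M,\ n\le p\le K,\ \delta_j(\mathcal S^{(p)})>0\right\}, \tag{5}
$$

$$
\rho_2=\frac{\beta_{n+1}}{\beta_K}, \tag{6}
$$

$$
\rho_3=\frac{\delta(\mathcal M,\mathcal S^{(n)})}{\delta(\mathcal M,\mathcal S^{(K-1)})}. \tag{7}
$$

*Then, for each $i\in\{1,2,3\}$ and $\tilde\alpha=1+\ln\rho_i$,*

$$
K\le\left(\tilde\alpha+\frac{N^*}{K_{\rm opt}}\right)K_{\rm opt}. \tag{8}
$$

These are the ratios in [1, (26)–(28)]. In (5), zero denominators are omitted, as in [2]. Reading those terms as $+\infty$ would only weaken the claim. We also allow $p=n$, which contributes the value $1$. All other terms are at least $1$ by (1), so this only prevents an empty maximum when $K=n+1$.

### 4.2. Proof by integration over a gain threshold

We prove a more general statement, from which Theorem 1 follows at once.

**Theorem 2.** *Suppose that $\mathbf P_1$ is feasible. Let $0\le n<K$ be an integer, and let $\rho\ge1$ satisfy*

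$$
\delta_j(\mathcal S^{(n)})\le\rho\beta_k\qquad\text{whenever } n<k\le K\text{ and }\delta_j(\mathcal S^{(k-1)})>0. \tag{9}
$$

*Then*

$$
K\le n+(1+\ln\rho)K_{\rm opt}. \tag{10}
$$

**Proof.** Write $a_j=\delta_j(\mathcal S^{(n)})$. We claim that, for every $x>0$,

$$
\sum_{k=n+1}^{K}\beta_k\,\mathbb 1[x\ge\beta_k]\ \le\ \sum_{j\in\mathcal S_{\rm opt}}\min(a_j,x)\,\mathbb 1[x\ge a_j/\rho]. \tag{11}
$$

If the left side is nonzero, let $k>n$ be the first step with $\beta_k\le x$. By (4) and (2), the left side is at most

$$
\beta_k+\dots+\beta_K\le\sum_{j\in\mathcal S_{\rm opt}}\delta_j(\mathcal S^{(k-1)}).
$$

The term $\delta_j(\mathcal S^{(k-1)})$ is at most $a_j$ by (1), and at most $\beta_k\le x$ by (3). If it is nonzero, then $a_j/\rho\le\beta_k\le x$ by (9). This proves (11).

Now integrate (11) over $(0,\infty)$ against $dx/x^2$. Each term on the left gives $\int_{\beta_k}^\infty\beta_k\,dx/x^2=1$. Each term on the right gives $0$ if $a_j=0$, and otherwise gives

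$$
\int_{a_j/\rho}^{a_j}\frac{dx}{x}+\int_{a_j}^{\infty}\frac{a_j\,dx}{x^2}=\ln\rho+1 .
$$

Hence $K-n\le(1+\ln\rho)K_{\rm opt}$. □

**Proof of Theorem 1.** By (1) and (3), $\beta_K\le\delta_{s_K}(\mathcal S^{(k-1)})\le\beta_k$ for $1\le k\le K$. For $j$ and $k$ as in (9), we then have:

1. $\delta_j(\mathcal S^{(n)})\le\rho_1\,\delta_j(\mathcal S^{(k-1)})\le\rho_1\beta_k$, by (5) and (3).
2. $\delta_j(\mathcal S^{(n)})\le\beta_{n+1}=\rho_2\beta_K\le\rho_2\beta_k$, by (3) and (6).
3. $\rho_3=(\beta_{n+1}+\dots+\beta_K)/\beta_K\ge\rho_2$, by (4).

So each $\rho_i$ satisfies (9), and each is at least $1$. Theorem 2 with $n=N^*$ gives (8). □

**Remark 1.** (Comparison with earlier proofs): For $k>n+1$, the thresholds at which the proof picks step $k$ have total weight $1/\beta_k-1/\beta_{k-1}$. Up to scaling, these are Wolsey's dual variables [2]. Here they never have to be introduced, because (11) removes the greedy trajectory from the right side before anything is summed over thresholds. The two main tasks of the dual and charging proofs are to account for the greedy cost and to estimate a harmonic-type sum along the trajectory. They become the two exact integrals above. The residual problem of [1] and the comparison of its optimum with $K_{\rm opt}$ are not needed either.

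**Remark 2.** (Scope): The proofs use the metric only through Proposition 1, so they apply to any nondecreasing submodular $G$ with $\bar\gamma=G(\mathcal M)$. They also use no property of $N^*$. Taking $n=0$ therefore gives Wolsey's three bounds for unit costs, quoted as [1, Theorem 1].

**Remark 3.** (The auxiliary term): Both theorems hold for every $\varepsilon>0$. The choice $n=N^*$ ensures that the ratios involve only nonsingular FIMs. This underlies the observation in [1, Remark 1] that a small $\varepsilon$ has a negligible effect on them. That observation is an approximation separate from the theorem, and exact independence from $\varepsilon$ is not claimed here.

### 4.3. An example

The least $\rho$ allowed in Theorem 2 is

$$
\rho_*=\max\left\{\delta_j(\mathcal S^{(n)})/\beta_k\ :\ j\in\mathcal M,\ n<k\le K,\ \delta_j(\mathcal S^{(k-1)})>0\right\}.
$$

It involves only gains that the algorithm already evaluates, and the proof of Theorem 1 shows that $\rho_*\le\min(\rho_1,\rho_2,\rho_3)$. The difference can be arbitrarily large.

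Take $N=1$, $D=5$, $0<\varepsilon\le1$ and $0<\eta<1$. Set $\gamma_d=\ln(1+\varepsilon)+w_d$, where $(w_1,\dots,w_5)=(1,1,\eta,1,\eta)$, and use the scalar FIMs in Table 1. An entry $6$ meets the threshold at its grid point on its own.

**Table 1.** The values $\mathbf F_j(\theta_d)$.

| Sensor $j$ | $\theta_1$ | $\theta_2$ | $\theta_3$ | $\theta_4$ | $\theta_5$ |
|---|---|---|---|---|---|
| 1 | 1 | 1 | 1 | 1 | 1 |
| 2 | 6 | 6 | 0 | 0 | 0 |
| 3 | 0 | 6 | 6 | 0 | 0 |
| 4 | 0 | 0 | 6 | 6 | 0 |
| 5 | 0 | 0 | 0 | 0 | 6 |

All gains below are multiplied by $D$. Let $\Lambda=\ln(1+1/\varepsilon)\ge\ln2$. Initially, sensor 1 has gain $5\Lambda$, and every other sensor has gain at most $2\Lambda+2<5\Lambda$. Hence $s_1=1$ and $N^*=1$.

Sensors $2,3,4,5$ now have gains $2,\,1+\eta,\,1+\eta,\,\eta$. The algorithm goes on to select sensors $2,4,5$, with gains $2,\,1+\eta,\,\eta$, so $K=4$. These three sensors are each necessary and together sufficient, so $K_{\rm opt}=3$. With $n=1$,

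$$
\rho_1=\frac{1+\eta}{\eta},\qquad\rho_2=\frac2\eta,\qquad\rho_3=\frac{3+2\eta}{\eta},\qquad\rho_*=1 .
$$

All three bounds of Theorem 1 diverge as $\eta\to0$, whereas Theorem 2 gives the exact value $4$.

## 5. Conclusions

For a feasible selection problem with $N^*<K$, the three guarantees of [1, Theorem 2] follow from one pointwise inequality and two elementary integrals. The same argument works from any step before the last, and it allows the single ratio $\rho_*$ in place of the three original ones.

## Appendix A. Proof of Proposition 1

Fix $d$ and $j\notin\mathcal S$. Write $\mathbf F_j(\theta_d)=\mathbf R\mathbf R^T$ and $\mathbf A=\mathbf F(\mathcal S,\theta_d)+\varepsilon\mathbf I$, which is positive definite. Adding $j$ to $\mathcal S$ increases $f(\mathcal S,\theta_d)$ by

$$
\Delta=\ln\det(\mathbf I+\mathbf R^T\mathbf A^{-1}\mathbf R)\ge0 .
$$

It therefore increases $\min(f(\mathcal S,\theta_d),\gamma_d)$ by

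$$
\min\big(\Delta,\ \max(\gamma_d-f(\mathcal S,\theta_d),0)\big)\ge0. \tag{A.1}
$$

Enlarging $\mathcal S$ increases $\mathbf A$ and decreases $\mathbf A^{-1}$ in the semidefinite order, so neither argument of the minimum in (A.1) increases. Averaging over $d$ proves (1) for $j\notin\mathcal T$. For $j\in\mathcal T$, it holds because $\delta_j(\mathcal T)=0$ and all gains are nonnegative.

Since $G$ is nondecreasing and at most $\bar\gamma$, we have $G(\mathcal S\cup\mathcal S_{\rm opt})=\bar\gamma$. Add the members of $\mathcal S_{\rm opt}$ to $\mathcal S$ one at a time. By (1), adding $j$ raises $G$ by at most $\delta_j(\mathcal S)$. Summing these increments gives (2). □

## References

[1] J. Cui, L. Liu, G. Leus, Y. Wang, Greedy sensor selection for nonlinear models with performance guarantees, Signal Process. 244 (2026) 110553.

[2] L.A. Wolsey, An analysis of the greedy algorithm for the submodular set covering problem, Combinatorica 2 (4) (1982) 385–393.

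[3] D.S. Johnson, Approximation algorithms for combinatorial problems, J. Comput. Syst. Sci. 9 (3) (1974) 256–278.

[4] V. Chvátal, A greedy heuristic for the set-covering problem, Math. Oper. Res. 4 (3) (1979) 233–235.

[5] P.-J. Wan, D.-Z. Du, P. Pardalos, W. Wu, Greedy approximations for minimum submodular cover with submodular cost, Comput. Optim. Appl. 45 (2) (2010) 463–474.

[6] L. Hellerstein, D. Kletenik, S. Parthasarathy, A tight bound for stochastic submodular cover, J. Artif. Intell. Res. 71 (2021) 347–370.

[7] L. Dijkstra, V. Zverovich, A. Gagarin, Approximation algorithms and ratios for multiple domination in graphs, arXiv:2604.22720 (2026).

[8] L. Lovász, On the ratio of optimal integral and fractional covers, Discrete Math. 13 (4) (1975) 383–390.

[9] U. Feige, L. Lovász, P. Tetali, Approximating min sum set cover, Algorithmica 40 (4) (2004) 219–234.

[10] A. Krause, H.B. McMahan, C. Guestrin, A. Gupta, Robust submodular observation selection, J. Mach. Learn. Res. 9 (2008) 2761–2801.

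[11] G.L. Nemhauser, L.A. Wolsey, M.L. Fisher, An analysis of approximations for maximizing submodular set functions I, Math. Program. 14 (1978) 265–294.

[12] M. Shamaiah, S. Banerjee, H. Vikalo, Greedy sensor selection: leveraging submodularity, in: Proc. IEEE Conf. Decis. Control, 2010, pp. 2572–2577.

[13] T. Fujito, Approximation algorithms for submodular set cover with applications, IEICE Trans. Inf. Syst. 83 (3) (2000) 480–487.
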